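# The exceptional sets for generalized second derivatives of convex functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $N\subset R^n$ be a $G_{\delta\sigma}$ set of Lebesgue measure zero. We construct a finite convex function whose subdifferential graph has a tangent space at $(x,y)$ if and only if $x\notin N$. At the points of $N$ the function is not even twice epi-differentiable. No other sets $N$ arise in this way. Zahorski's theorem on the line thus extends to generalized second derivatives in every dimension.

*Key words:* convex functions, generalized second derivatives, epi-convergence, Lipschitzian manifolds, null sets.

## 1. INTRODUCTION

The subdifferential of a closed proper convex function $f$ on $R^n$ has a Lipschitzian manifold as its graph, and Rockafellar [11] showed how second derivatives can be read from that manifold. It has a tangent space at $(x,y)$ exactly when the quotients

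$$\Delta_{x,y,t}f(h)=\frac{f(x+th)-f(x)-t\,y\cdot h}{t^2}$$

epi-converge, as $t\downarrow0$, to a function that is a positive semidefinite quadratic form on some subspace and $+\infty$ elsewhere [11, Theorem 4.3]. One then calls $f$ *twice differentiable in the generalized sense* at $x$ relative to $y$. If the quotients have any epi-limit at all, $f$ is called *twice epi-differentiable* there [12, Chapter 13]. Both properties are weaker than the Taylor expansion that Alexandrov's theorem [2] provides almost everywhere, and both can hold at kinks and at points of infinite curvature.

How much is gained by weakening the definition? Is there a null set in which every finite convex function must have a generalized second derivative somewhere? Which sets can be the exact set of failure?

For $n=1$ the basic result is that of Zahorski [15]: the nondifferentiability sets of Lipschitz functions are the null $G_{\delta\sigma}$ sets. For $n>1$, Zajíček [16] determined how small the set of kinks of a convex function must be, and much work has gone into the converse of Rademacher's theorem. Some null sets contain a differentiability point of every Lipschitz mapping into a space of lower dimension (Preiss [9], Doré and Maleva [6], Preiss and Speight [10]). For mappings of $R^n$ into itself, the nonexistence of such sets is due to Alberti, Csörnyei and Preiss [1] in the plane and was announced in general by Csörnyei and Jones (see [10]). De Philippis and Rindler [5] proved the version for singular measures. The mappings in these last results can be made maximal monotone by adding a multiple of the identity, but they need not be gradients, so they do not answer the questions above.

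We shall prove that for every null $G_{\delta\sigma}$ set $N\subset R^n$ there is a finite convex function with the following two properties. Off $N$ it is twice differentiable in the generalized sense, relative to every subgradient. On $N$ it is nowhere twice epi-differentiable. This characterizes the exceptional sets, for either notion, among finite convex functions for which failure at $(x,y)$ depends only on $x$. The function is allowed to have kinks outside $N$.

The difficulty is that our means of acting on an arbitrary null set is to add curvature, in a direction that we cannot choose. Doing so repeatedly destroys the Taylor expansion, but it may leave an epi-limit with infinite values. Curvature must therefore also be removed. We sweep it into creases along hyperplanes, and add curvature tangentially at the points of $N$ that fall on a crease. Creases could in turn spoil convergence outside $N$. A minimization problem for matrices selects directions in which they are almost invisible to epi-convergence, while ensuring that the oscillation on $N$ does not die out.

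Section 2 shows how to add curvature and Section 3 how to remove it. The theorem is proved in Section 4, where conjugacy also turns it into a statement about ordinary second derivatives.

## 2. CURVATURE ON NULL SETS

For a symmetric matrix $A$ put $q_A(h)=\frac12h\cdot Ah$. Matrices are ordered as quadratic forms. Inequalities for the second derivatives of a Lipschitz function on an open set are meant in the sense of distributions. A function *has a Hessian* at $x$ if it has a second-order Taylor expansion there. We omit $y$ from $\Delta_{x,y,t}$ when it is the gradient at $x$. The letter $C$ denotes constants depending only on the dimension and on any subscripts shown.

The first lemma is close in spirit to Laczkovich's Lipschitz mapping problem, recently solved by Gáspár [7], and no novelty is claimed for it. We use Brenier's theorem [4]: Lebesgue measure on a ball is carried to any compactly supported measure of equal mass by the gradient of a convex function, and this gradient is unique almost everywhere.

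LEMMA 2.1. — *Let $U\subset R^k$ be a nonempty bounded open set with the same volume as the closed ball $B$ of radius $r$ about $0$. There is a convex function $\varphi$ on $R^k$ with $|\nabla\varphi|\le r$ and $0\le\nabla^2\varphi\le I$, such that $\operatorname{tr}\nabla^2\varphi\ge1$ almost everywhere in $U$.*

*Proof.* — Let $L=r+\sup_{u\in U}|u|$. The convex functions on $B$ that are $L$-Lipschitz and vanish at $0$ form a compact convex set $\mathcal G$ in the uniform norm. Extend $g\in\mathcal G$ by $+\infty$, and put $T_g=(I+\partial g)^{-1}$ and $P_g=I-T_g$. The mapping $T_g$ is nonexpansive, takes values in $B$, and is the gradient of the convex function $(g+q_I)^*$.

There is a unique $g'\in\mathcal G$ whose gradient carries Lebesgue measure on $B$ to the image under $P_g$ of Lebesgue measure on $U$. If $g_\nu\to g$, then $P_{g_\nu}\to P_g$ pointwise. Gradients of convergent convex functions converge almost everywhere, so uniqueness identifies every cluster point of $g_\nu'$ with $g'$. Schauder's theorem therefore gives $g$ with $g'=g$. Write $T,P$ for the corresponding mappings.

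Let $K\subset U$ be a compact set of points where $\nabla T$ exists and has all its eigenvalues in $[0,1)$. Suppose that $\nabla g(y)=P(u)$ with $u\in K$. Both $y$ and $T(u)$ lie in the convex set $(\partial g)^{-1}(P(u))$, so $P$ is constant on the segment from $u$ to $P(u)+y$. Since $\nabla P(u)$ is invertible, $y=T(u)$. Hence

$$|K|\le|U\cap P^{-1}(P(K))|=|\{y\in B\mid\nabla g(y)\in P(K)\}|\le|T(K)|\le\int_K\det\nabla T .$$

This forces $|K|=0$. Thus $\nabla T$ has the eigenvalue $1$ almost everywhere in $U$, and we take $\varphi=(g+q_I)^*$. □

To control second derivatives at every point, we introduce

$$\kappa_\varphi(x)=\sup_{0<|h|\le1}|h|^{-2}\,|\varphi(x+h)-\varphi(x)-\nabla\varphi(x)\cdot h| .$$

The iteration in the next proof is modeled on that of Rubio de Francia [13].

LEMMA 2.2. — *Let $V\subset R^k$ be a closed ball and let $\varepsilon>0$. For every compact $K\subset V$ of sufficiently small measure, the bound depending only on $V$ and $\varepsilon$, there is a $C^\infty$ function $\varphi$ with*

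$$|\nabla\varphi|\le\varepsilon,\qquad0\le\nabla^2\varphi\le2I,\qquad\operatorname{tr}\nabla^2\varphi\ge1\ \text{on }K,\qquad\kappa_\varphi\le\operatorname{tr}\nabla^2\varphi+\varepsilon\ \text{on }V.$$

*Proof.* — Let $u$ be smooth and convex, and let $M(x)$ be the supremum of the means of $\operatorname{tr}\nabla^2u$ over balls about $x$ of radius at most $2$. The function $w(h)=u(x+h)-u(x)-\nabla u(x)\cdot h$ is convex and nonnegative. Its value at $h$ is therefore at most $2^k$ times its mean over the ball of radius $2|h|$ about $0$. By the divergence theorem its mean over the sphere of radius $s\le2$ is at most $s^2M(x)/2k$. Thus $\kappa_u\le CM$. The weak maximal inequality and the divergence theorem now give

$$|\{x\in V\mid\kappa_u(x)\ge\varepsilon/4\}|\le C_V\,\varepsilon^{-1}\sup|\nabla u| .\tag{2.1}$$

Fix $L$ with $2^{-L}\le\varepsilon$ and put $K_0=K$. Given $K_l$, apply Lemma 2.1 to a slightly larger open set and mollify. This yields a smooth $\varphi_l$ with $0\le\nabla^2\varphi_l\le I$ and $\operatorname{tr}\nabla^2\varphi_l\ge1$ on $K_l$. Let $K_{l+1}$ be the compact set in (2.1) for $u=\varphi_l$. If $|K|$ is small enough, (2.1) allows us to have $|\nabla\varphi_l|\le\varepsilon/2$ for all $l\le L$.

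Since $\kappa_{\varphi_l}\le\frac12$, we have $\kappa_{\varphi_l}\le\varepsilon/4+\frac12\operatorname{tr}\nabla^2\varphi_{l+1}$ on $V$ for $l<L$. The function $\varphi=\sum_{l=0}^L2^{-l}\varphi_l$ consequently has the required properties. □

PROPOSITION 2.3. — *Let $E\subset R^k$ be a bounded null set and let $0<\varepsilon\le1$. There is a $C^1$ function $\varphi$ on $R^k$, with Lipschitz gradient and with a Hessian at every point, such that*

$$|\varphi|+|\nabla\varphi|\le\varepsilon,\qquad-\varepsilon I\le\nabla^2\varphi\le CI,\qquad\operatorname{tr}\nabla^2\varphi\ge1\ \text{on }E .$$

*Proof.* — Take a smooth $\theta$ with values in $[0,1]$, equal to $1$ on $E$ and supported in the interior of a closed ball $V$. Take a smooth $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Choose a sequence of closed balls in $V$, of finite total volume, covering each point of $E$ infinitely often. We shall divide it into consecutive finite blocks with unions $K_1,K_2,\dots$

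Starting from $u_{-1}=u_0=0$, put

$$\theta_i=\theta\,\chi(\operatorname{tr}\nabla^2u_{i-2}),\qquad u_i=u_{i-1}+\theta_i\varphi_i .$$

Here $\varphi_i$ comes from Lemma 2.2 for $K_i$ and is normalized to vanish at the center of $V$. By the product rule, the parameter in that lemma can be taken so small, in terms of $\theta_i$, that with $\varepsilon_i=2^{-i}\varepsilon$ one has everywhere

$$|\theta_i\varphi_i|+|\nabla(\theta_i\varphi_i)|\le\varepsilon_i,\qquad\|\nabla^2(\theta_i\varphi_i)-\theta_i\nabla^2\varphi_i\|\le\varepsilon_i,\qquad\kappa_{\theta_i\varphi_i}\le\theta_i\operatorname{tr}\nabla^2\varphi_i+\varepsilon_i .$$

The bound that this imposes on $|K_i|$ is known once $u_{i-2}$ is known. We meet it by making block $i-1$ so long that the remaining balls have sufficiently small total volume. (A similar staggering of blocks occurs in Bartoszyński [3].)

The sums $\sigma_i=\sum_{l\le i}\theta_l\operatorname{tr}\nabla^2\varphi_l$ increase by at most $2k$ at each step and differ from $\operatorname{tr}\nabla^2u_i$ by at most $k$. Since $\theta_i=0$ wherever $\sigma_{i-2}\ge2+k$, they never exceed $2+5k$. Hence $-\varepsilon I\le\nabla^2u_i\le CI$, and $\sum_i\kappa_{\theta_i\varphi_i}(x)<\infty$ for every $x$. By dominated convergence, $\varphi=\lim u_i$ has the Hessian $\lim\nabla^2u_i(x)$ at every $x$.

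If this Hessian had trace less than $1$ at some $x\in E$, then $\theta_i(x)=1$ for all large $i$. As $x$ lies in infinitely many $K_i$, the sums $\sigma_i(x)$ would be unbounded. □

We shall patch such functions together as follows. Let $\{\theta_a\}$ be a smooth, locally finite partition of unity on an open set $\Omega$, with compact supports. For Lipschitz functions $u_a$ and $u=\sum\theta_au_a$,

$$\nabla^2u=\sum\theta_a\nabla^2u_a+e,\tag{2.2}$$

where the remainder $e$ involves no second derivatives of the $u_a$. Any prescribed positive continuous function on $\Omega$ bounds $|u|+|\nabla u|+\|e\|$, provided each $|u_a|+|\nabla u_a|$ is small enough near $\operatorname{supp}\theta_a$. The formula also holds pointwise wherever the $u_a$ have Hessians, and for restrictions to lines.

COROLLARY 2.4. — *Every null $G_\delta$ set $N\subset R^n$ is exactly the set of points at which some $C^1$ convex function has no Hessian.*

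*Proof.* — Write $N=\bigcap U_j$ with $U_j$ open and decreasing. Patching on $U_j$ gives a $C^1$ function $u_j$ on $R^n$, with Lipschitz gradient and a Hessian everywhere, such that $\nabla^2u_j\ge-2^{-j}I$, $\operatorname{tr}\nabla^2u_j\ge\frac12$ on $N$, and

$$|u_j|+|\nabla u_j|\le2^{-j}\min\{1,\operatorname{dist}(\cdot,R^n\setminus U_j)\}^3 .$$

Let $f=q_I+\sum_{j\ge1}u_j$. About a point $x\notin N$, a tail of this series is $O(|h|^3)$ at $x+h$, so $f$ has a Hessian. For every $l$ the function $f-\sum_{j\le l}u_j$ is convex, so a Hessian at a point of $N$ would have trace at least $l/2$. □

This argument produces infinite curvature, and so does not exclude generalized second derivatives on $N$.

## 3. CREASES

Call a function $u$ *tame* at $x$ if, in suitable orthonormal coordinates,

$$u(x+h)=\Pi(h)+\sum_{i\in K}\big[\alpha_i(h)|h_i|+\beta_i(h)|h_i|^{3/2}\big]+o(|h|^2).\tag{3.1}$$

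Here $\Pi$ is a polynomial of degree at most two, the set $K\subset\{1,\dots,n\}$ may be empty, and $\alpha_i,\beta_i$ are smooth and positive near $0$. Tameness is preserved by adding a function that has a Hessian at $x$.

LEMMA 3.1. — *A finite convex function that is tame at $x$ is twice differentiable there in the generalized sense, relative to every subgradient.*

*Proof.* — A subgradient has the form $y=\nabla\Pi(0)+z$, where $|z_i|\le\alpha_i(0)$ for $i\in K$ and $z_i=0$ otherwise. Let $\Pi_2$ be the quadratic part of $\Pi$. Uniformly for bounded $h$, the second-order quotient is

$$\Pi_2(h)+\sum_{i\in K}\Big[\frac{\alpha_i(0)|h_i|-z_ih_i}{t}+O(|h_i|)+\frac{\beta_i(th)|h_i|^{3/2}}{\sqrt t}\Big]+o(1).$$

The first term in the bracket is nonnegative. The epi-limit is therefore $\Pi_2$ on the subspace $\{h\mid h_i=0\text{ for }i\in K\}$ and $+\infty$ off it. Being a limit of convex functions, it is convex. □

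The next result is the basic step of the construction. Every point of a null set sees the curvature $S$ removed in some direction at one scale, and sees extra curvature in that direction at another.

PROPOSITION 3.2. — *Let $Q$ be an open cube of diameter at most $1$, and let $d=\operatorname{dist}(\cdot,R^n\setminus Q)$. Let $N$ be a null set, $S\ge0$ a symmetric matrix, and $0<\eta\le\varepsilon\le1$. There exist a Lipschitz function $\psi$ vanishing off $Q$ and an open set $G$ with $N\cap Q\subset G\subset Q$, such that:*

*a) $|\nabla\psi|\le\eta d^2$ almost everywhere;*

*b) on $Q$ one has $\nabla^2\psi\ge-S-\eta I$, and $\partial_v^2\psi\le C\varepsilon$ for unit vectors $v\in\ker S$;*

*c) $\psi$ is $C^\infty$ on $G$ and tame at every point of $Q$;*

*d) for each $x\in G$ there are a unit vector $v$, a matrix $W$ with $0\le W\le CI$ and $v\cdot Wv\ge\varepsilon/n$, and numbers $r,r'\in(0,d(x)/2)$, such that*

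$$\Delta_{x,r}\psi(v)<-q_S(v)+\eta,\qquad\Delta_{x,r'}\psi(h)>q_W(h)-q_S(h)-\eta\quad\text{for }|h|\le2 .$$

*The constants $C$ do not depend on $S$.*

*Proof.* — It suffices to obtain the conclusions with $C\eta$ in place of $\eta$. Use orthonormal coordinates in which $S=\operatorname{diag}(s_1,\dots,s_n)$. For $p\in R^n$ and nonempty $J\subset\{1,\dots,n\}$, let

$$E_J=\{(x_i)_{i\in J}\mid x\in N\cap Q,\ x_i-p_i\text{ is rational for all }i\notin J\}.$$

By Fubini's theorem we can fix $p$ so that every $E_J$ is null in $R^J$ and $N$ misses $p+\mathbb Q^n$. Fix also a partition of unity $\{\theta_a\}$ on $Q$ as in (2.2).

*Step 1: removing curvature.* Let $g$ have period $1$, with $g(s)=s(1-s)/2$ on $[0,1]$. Then $g''$ equals $-1$ plus unit masses at the integers. Put

$$\psi_1(x)=\sum_a\theta_a(x)\sum_is_i\tau_a^2\,g\big((x_i-p_i)/\tau_a\big).$$

The $\tau_a$ are powers of $\frac12$, chosen so small that $|\psi_1|+|\nabla\psi_1|\le\eta d^2$ and the remainder in (2.2) is at most $\eta$. Thus $\psi_1$ satisfies (b).

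Choose a positive continuous function $r<d/4$ on $Q$ such that $r(x)<\tau_a/2$ whenever $\operatorname{supp}\theta_a$ meets the ball of radius $d(x)/2$ about $x$. Suppose that $x_i-p_i$ is irrational. The grids $p_i+\tau_a\mathbb Z$ are nested, so one of the intervals from $x_i$ to $x_i\pm r(x)$ misses all those that are relevant. Along the corresponding segment, $\partial_i^2\psi_1\le-s_i+\eta$. Hence for one of the vectors $v=\pm e_i$,

$$\Delta_{x,y,r(x)}\psi_1(v)\le-q_S(v)+\eta\qquad\text{for all }y\in\partial\psi_1(x).\tag{3.2}$$

Here and below, $\partial$ is the subdifferential of a function that is convex up to a quadratic term. It is convex-valued and upper semicontinuous.

*Step 2: adding curvature.* Let $\varphi_{a,J}$ be given by Proposition 2.3 for $E_J$, with parameter at most $\eta$, and put

$$w_0(x)=\sum_a\theta_a(x)\,c_a\sum_is_i\big|\sin\big(\pi(x_i-p_i)/\tau_a\big)\big|^{3/2},\qquad w_J(x)=\varepsilon\sum_a\theta_a(x)\,\varphi_{a,J}\big((x_i)_{i\in J}\big).$$

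The function $|\sin s|^{3/2}$ is $C^1$, with second derivative bounded below. We can therefore take the numbers $c_a>0$ and the parameters of the $\varphi_{a,J}$ so small that each of these $C^1$ functions $w$ has remainder at most $\eta$ in (2.2) and satisfies

$$\nabla^2w\ge-2\eta I,\qquad|w|+|\nabla w|\le\eta d^2,\qquad|\nabla w(x')|\le\eta r(x)\ \text{ when }|x'-x|\le r(x).$$

Then $\psi_0=\psi_1+w_0+\sum_Jw_J$, extended by zero, satisfies (a) and (b) with $C\eta$ in place of $\eta$.

This function is tame at every $x\in Q$. Indeed, the terms with $s_i>0$ and $x_i\in p_i+\tau_a\mathbb Z$ contribute positive multiples of $\theta_a(x+h)|h_i|$ and $\theta_a(x+h)|h_i|^{3/2}$. Everything else has a Hessian at $x$. If $\theta_a(x)=0$, these contributions are $o(|h|^2)$.

Now let $x\in N\cap Q$, and let $J$ be the set of $i$ for which $x_i-p_i$ is irrational. Then $J\ne\emptyset$ and $(x_i)_{i\in J}\in E_J$. Let $W$ be the sum of $\eta I$ and the matrix $\varepsilon\sum_a\theta_a(x)\nabla^2\varphi_{a,J}((x_i)_{i\in J})$, bordered with zeros. We have $0\le W\le CI$, and $W_{ii}\ge\varepsilon/n$ for some $i\in J$. Take $v=\pm e_i$ as in (3.2), and $r=r(x)$.

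The gradient bounds on the functions $w$ give the first inequality below. The second holds for a sufficiently small $r'<d(x)/4$, because $w_J$ has a Hessian at $x$ which is at least $W-2\eta I$, while $\nabla^2(\psi_0-w_J)\ge-S-C\eta I$. For all $y\in\partial\psi_0(x)$ and $|h|\le2$,

$$\Delta_{x,y,r}\psi_0(v)\le-q_S(v)+C\eta,\qquad\Delta_{x,y,r'}\psi_0(h)\ge q_W(h)-q_S(h)-C\eta .\tag{3.3}$$

*Step 3: smoothing near $N$.* Let $\omega$ be a smooth probability density supported in the unit ball, and put

$$\psi(x)=\int\psi_0(x+\rho(x)z)\,\omega(z)\,dz .$$

The smooth function $\rho$ will be positive exactly on $G$ and will vanish with all its derivatives off $G$. It will satisfy $0\le\rho\le d/2$ and $\|\rho\|_{C^2}\le\gamma$, where $\gamma\le\eta$ is small in terms of $S$ and $\eta$. Nonnegativity and Taylor's formula give

$$|\nabla\rho|^2\le2\gamma\rho,\qquad\rho(x+h)\le2\rho(x)+\gamma|h|^2 .\tag{3.4}$$

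Property (a) follows by differentiation. The function $\psi$ is smooth on $G$. Since $|\psi-\psi_0|\le C\rho$, it inherits (3.1) at the points of $Q\setminus G$. This proves (c).

For (b) we may calculate as if $\psi_0$ were smooth, by first mollifying it on compact subsets of $Q$. For a unit vector $v$, with $b=\partial_v\rho(x)$,

$$\partial_v^2\psi(x)=\int(v+bz)\cdot\nabla^2\psi_0(x+\rho(x)z)(v+bz)\,\omega(z)\,dz+O(\gamma).$$

This is at least $-v\cdot Sv-C\eta-C_S\gamma$. For the upper bound use $H=\nabla^2\psi_0+S+C\eta I\ge0$, which satisfies

$$(v+bz)\cdot H(v+bz)\le2\,v\cdot Hv+2b^2\operatorname{tr}H .$$

When $\rho(x)>0$, integration by parts bounds $\int\operatorname{tr}H(x+\rho(x)z)\,\omega(z)\,dz$ by $C_S/\rho(x)$. When $\rho(x)=0$, we have $b=0$. By (3.4), therefore, $\partial_v^2\psi\le C\varepsilon+C_S\gamma$ for $v\in\ker S$. Thus (b) holds for small $\gamma$.

It remains to choose $G$ and $\rho$. Take $x_0\in N\cap Q$, with its data $v,W,r,r'$ from (3.3), and let $s=\min\{r,r'\}$. At a point $x\in G$, the vector $\nabla\psi(x)$ is within $C|\nabla\rho(x)|$ of an average of gradients of $\psi_0$ over the ball of radius $\rho(x)$ about $x$. By (3.4) and upper semicontinuity, there is consequently a number $\delta(x_0)\in(0,\eta s^2)$, independent of $\rho$, such that

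$$|x-x_0|<\delta(x_0),\quad0<\rho(x)\le\delta(x_0)\quad\Longrightarrow\quad\operatorname{dist}\big(\nabla\psi(x),\partial\psi_0(x_0)\big)\le\eta s .$$

For such $x$, (3.4) also gives $|\psi-\psi_0|\le C\eta t^2$ on the ball of radius $2t$ about $x$, for $t=r$ and $t=r'$. Thus (3.3) at $x_0$ implies (d) at $x$, with $C\eta$ in place of $\eta$.

Let $G$ be the union of the open balls of radius $\delta(x_0)$ about the points $x_0$. Take a smooth, locally finite partition of unity $\{\zeta_l\}$ on $G$, with the compact support of $\zeta_l$ in the ball belonging to some $x_l$. Put $\rho=\sum b_l\zeta_l$, where the numbers $0<b_l\le\delta(x_l)$ decrease fast enough to meet the earlier requirements. For each $x\in G$ there is then an $l$ with $\zeta_l(x)>0$ and $\rho(x)\le\delta(x_l)$. This proves (d). □

Creases make the curvature infinite in directions belonging to the range of $S$. The following choice of $S$ ensures that this has little effect on the conjugate function. Put

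$$\Phi_\varepsilon(F)=\log\det F+\varepsilon^{-1}\operatorname{tr}F^{-1}.$$

LEMMA 3.3. — *Let $I\le F\le A$ and $\varepsilon>0$. There is a matrix $\Gamma$ with $F\le\Gamma\le A$ and $\Phi_\varepsilon(\Gamma)\le\Phi_\varepsilon(F)$ such that, for $S=A-\Gamma$ and all $z$,*

$$\sup_{h\in\ker S}\{z\cdot h-q_\Gamma(h)\}\ge q_{\Gamma^{-1}}(z)-\tfrac\varepsilon2|z|^2 .\tag{3.5}$$

*In particular, $\Gamma^{-1}\le A^{-1}+\varepsilon I$.*

*Proof.* — Let $\Gamma$ minimize $\Phi_\varepsilon$ among the matrices between $F$ and $A$. For $\xi$ in the range of $S$, the matrix $\Gamma+t\,\xi\otimes\xi$ is admissible for small $t>0$. Differentiating in $t$ gives $|\Gamma^{-1}\xi|^2\le\varepsilon\,\xi\cdot\Gamma^{-1}\xi$.

By duality, the left side of (3.5) is the minimum of $q_{\Gamma^{-1}}(z-\xi)$ over these $\xi$, and

$$q_{\Gamma^{-1}}(z-\xi)\ge q_{\Gamma^{-1}}(z)-|z|\,|\Gamma^{-1}\xi|+\frac{|\Gamma^{-1}\xi|^2}{2\varepsilon}\ge q_{\Gamma^{-1}}(z)-\tfrac\varepsilon2|z|^2 .$$

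Since $q_\Gamma=q_A$ on $\ker S$, the left side of (3.5) is also at most $q_{A^{-1}}(z)$. □

## 4. EXCEPTIONAL SETS

THEOREM 4.1. — *For a set $N\subset R^n$ the following are equivalent:*

*a) $N$ is a $G_{\delta\sigma}$ set of Lebesgue measure zero;*

*b) there is a convex $f:R^n\to R$ such that a point $(x,y)\in\operatorname{gph}\partial f$ is a point of twice differentiability in the generalized sense if and only if $x\notin N$;*

*c) there is a convex $f:R^n\to R$ such that a point $(x,y)\in\operatorname{gph}\partial f$ is a point of twice epi-differentiability if and only if $x\notin N$.*

*When (a) holds, one function serves for both (b) and (c). It can be taken with $f-q_I$ convex and with $f$ differentiable at every point of $N$.*

*Proof.* — Assume (b) or (c). Then $N$ is null by Alexandrov's theorem. The nonnegative closed convex functions vanishing at $0$ form a compact metrizable space under epi-convergence [12, Chapter 7], and $\Delta_{x,y,t}f$ depends continuously on $(x,y)\in\operatorname{gph}\partial f$ and $t>0$. The generalized quadratic functions form a closed subset, since they are the ones whose subdifferential graphs are subspaces [11, Proposition 4.1; 12, Theorem 12.35]. By the Cauchy criterion, the failure set in $\operatorname{gph}\partial f$ is $G_{\delta\sigma}$ in either case.

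A theorem of Saint Raymond ([14]; see [8, 24.20]) says that, under a continuous surjection of compact metric spaces, a set whose inverse image is $G_{\delta\sigma}$ is itself $G_{\delta\sigma}$. Applying it to the projection of the part of $\operatorname{gph}\partial f$ over each closed ball gives (a).

Assume now (a).

*Step 1: encoding the set.* There are $l$-Lipschitz functions $\lambda_l:R^n\to[0,1]$, $l\ge1$, such that

$$\lambda_l(x)\to0\iff x\notin N.\tag{4.1}$$

To see this classical fact, write $N=\bigcup_m\bigcap_kU_{m,k}$ with $U_{m,k}$ open and decreasing in $k$. For each $m,k$, take a countable, locally finite family of Lipschitz functions on $U_{m,k}$, with compact supports and values in $[0,2^{-m}]$, whose maximum is $2^{-m}$ at each point of $U_{m,k}$. Extend them by zero and list them all in one sequence. This sequence satisfies (4.1). Inserting zeros and repeating terms gives the Lipschitz bounds.

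*Step 2: the construction.* Put $\varepsilon_m=2^{-m}$ and $\eta_j=2^{-j}$. At the start of stage $j$ we have a function $f_j$ with $f_j-q_I$ convex, an open set $\Omega_j$ on which $f_j$ is $C^\infty$, and locally constant matrix functions on $\Omega_j$ satisfying

$$I\le F^1\le F^2\le\dots\le\nabla^2f_j .$$

Initially $f_1=q_I$, $\Omega_1=R^n$, and every $F^m=I$. The matrix $F^m$ is the level below which curvature may not be removed by a step of size $\varepsilon_m$.

Choose disjoint open dyadic cubes $Q$ whose closures lie in $\Omega_j$ and cover it, so small that:

- $\operatorname{diam}Q\le\min\{j^{-2},\operatorname{dist}(Q,R^n\setminus\Omega_j)^2\}$;
- $\nabla^2f_j$ varies by at most $\eta_j$ on $Q$;
- if $j>1$, then at each $x\in Q$ the numbers $r,r'$ of Proposition 3.2(d) from stage $j-1$ can be taken at least $\operatorname{diam}Q$.

The last requirement can be met because the data in (d) at one point of $G$ also serve at all nearby points. Let $Z_j$ be the complement of the union of these open cubes, and let $d_j=\operatorname{dist}(\cdot,Z_j)$.

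Consider one cube $Q$, with center $c$. Let $m$ be the least positive integer with $\varepsilon_m\le\lambda_j(c)$, or $m=j$ if there is none up to $j$. Take a constant matrix $A$ with $\nabla^2f_j\le A\le\nabla^2f_j+2\eta_jI$ on $Q$. Lemma 3.3, applied to $F^m$, $A$ and $\varepsilon_m$, gives $\Gamma$ and $S=A-\Gamma$. Proposition 3.2, applied to $Q,N,S,\varepsilon_m,\eta_j$, gives $\psi_Q$ and $G_Q$.

The boundaries of the cubes need separate treatment. Fix a smooth function $b$, compactly supported in $(-\frac12,\frac12)^n$, with $b(0)>0$ and $\|\nabla^2b\|\le1$. Let $D$ run over the maximal open dyadic cubes whose concentric triples lie in one of the cubes $Q$. Writing $c_D$ for the center and $2^{-l(D)}$ for the side, put

$$u_j(x)=\eta_j\sum_D\lambda_{l(D)}(c_D)\,4^{-l(D)}\,b\big(2^{l(D)}(x-c_D)\big).$$

This function is smooth on each $Q$, has an $\eta_j$-Lipschitz gradient on $R^n$, and vanishes with its gradient on $Z_j$. Define

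$$f_{j+1}=f_j+\sum_Q\psi_Q+u_j+4\eta_jq_I,\qquad\Omega_{j+1}=\bigcup_QG_Q .$$

By Proposition 3.2(b), on $Q$ we have

$$\nabla^2f_{j+1}\ge\Gamma,\qquad\partial_v^2f_{j+1}\le v\cdot\Gamma v+C\varepsilon_m\quad\text{for unit }v\in\ker S.\tag{4.2}$$

On $G_Q$, replace $F^k$ by $\Gamma$ for every $k\ge m$, and leave $F^k$ unchanged for $k<m$. The required ordering of the matrices is preserved.

About a point $x\in Z_j$, the sum $\sum\psi_Q$ is $O(|h|^3)$ at $x+h$. Together with (4.2), this shows that the continuous function $f_{j+1}-q_I$ has a nonnegative lower symmetric second derivative at every point of every line. It is therefore convex, and the induction is complete.

Since $d_{j+1}\le d_j$, the functions $f_j$ converge to a finite function $f$, with $f-q_I$ convex and

$$f=f_j+8\eta_jq_I+w_j,\qquad w_j=0\ \text{on }Z_j,\qquad|\nabla w_j|\le C\eta_jd_j\ \text{ a.e.}\tag{4.3}$$

The first requirement on the cubes then gives

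$$w_j(x+h)=O(|h|^4)\qquad\text{for }x\notin\Omega_j.\tag{4.4}$$

*Step 3: points that leave the construction.* Suppose that $x\in\Omega_j\setminus\Omega_{j+1}$. If $x\in Q\setminus G_Q$ for a cube of stage $j$, then $x\notin N$, and $f$ is tame at $x$ by Proposition 3.2(c) and (4.4). Lemma 3.1 gives the desired conclusion.

Otherwise $x\in Z_j$, and $x$ lies on the boundary of some $Q$. Then $f(x+h)$ is the sum of a quadratic polynomial, $u_j(x+h)$, and $o(|h|^2)$. In particular $f$ is differentiable at $x$.

If $x+h\in D$ and $l=l(D)$, then $2^{-l}\le|h|$ and $|c_D-x|\le C|h|$, so

$$|u_j(x+h)|\le C4^{-l}\big(\lambda_l(x)+l|h|\big).$$

For $x\notin N$ this is $o(|h|^2)$ by (4.1), and $f$ has a Hessian at $x$.

Suppose instead that $x\in N$. For every large $l$ there is a cube $D$ of side $2^{-l}$ with $2^{-l}\le|c_D-x|\le C2^{-l}$. Write $c_D=x+t_lh_l$ with $|h_l|=1$. Along a subsequence, $h_l$ converges and $u_j(x+t_lh_l)/t_l^2$ stays above a positive constant, by (4.1). Yet $u_j(x+t_l'h_l)=0$ at the point where the segment from $x$ to $c_D$ enters $D$. Thus $\Delta_{x,t}f$ does not converge uniformly on bounded sets. These convex functions are locally uniformly bounded for small $t$, so they do not epi-converge either [12, Theorem 7.17].

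*Step 4: points that remain.* From now on let $x\in\bigcap\Omega_j$. Write $Q_j,m_j,A_j,\Gamma_j,S_j$ for the data of the cube containing $x$ at stage $j$. Since $\lambda_j$ varies by at most $1/j$ on $Q_j$,

$$m_j\to\infty\iff x\notin N.\tag{4.5}$$

By (4.3), every subgradient of $f$ at $x$ is within $C\eta_jd_j(x)$ of $\nabla f_j(x)+8\eta_jx$. Hence $f$ is differentiable at $x$. The same estimate (4.3) gives

$$|\Delta_{x,t}f(h)-\Delta_{x,t}f_{j+1}(h)|\le C\eta_j\qquad\text{for }|h|\le2,\quad2t\ge d_{j+1}(x).\tag{4.6}$$

Suppose first that $x\in N$, and let $m=\liminf m_j<\infty$. From some stage on, $F^m(x)$ changes only when $m_j=m$. At those stages Lemma 3.3 shows that $\Phi_{\varepsilon_m}(\Gamma_j)$ does not increase. Since $\Gamma_j\ge I$, these matrices are bounded.

At each such stage take $v_j,W_j,r_j,r_j'$ from Proposition 3.2(d), with $r_j,r_j'\ge\operatorname{diam}Q_{j+1}$. For $t=r_j$ or $r_j'$ and $|h|\le2$, (4.6) and the definition of $f_{j+1}$ give

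$$\Delta_{x,t}f(h)=q_{A_j}(h)+\Delta_{x,t}\psi_{Q_j}(h)+O(\eta_j).$$

Therefore

$$\Delta_{x,r_j}f(v_j)\le q_{\Gamma_j}(v_j)+C\eta_j,\qquad\Delta_{x,r_j'}f(h)\ge q_{\Gamma_j}(h)+q_{W_j}(h)-C\eta_j\quad(|h|\le2).$$

Pass to a subsequence on which $(\Gamma_j,W_j,v_j)$ converges to some $(\Gamma,W,v)$. An epi-limit $q$ of $\Delta_{x,t}f$ would have to satisfy both $q(v)\le q_\Gamma(v)$ and $q(v)\ge q_\Gamma(v)+\varepsilon_m/2n$. So $f$ is not twice epi-differentiable at $x$.

Suppose finally that $x\notin N$. We claim that the matrices $R_j=\Gamma_j^{-1}$ converge. Since $A_j\ge\Gamma_{j-1}$, Lemma 3.3 gives

$$R_j\le R_{j-1}+\varepsilon_{m_j}I .$$

The rule for updating the $F^k$ gives

$$R_l\le R_j\qquad\text{whenever }j\le l\text{ and }m_i\ge m_j\text{ for all }j\le i\le l .$$

Given $j<l$, apply the first inequality at those stages where $m_i$ falls below all its previous values since stage $j$, and apply the second between them. The values of $m_i$ at these stages are distinct, so

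$$R_l\le R_j+2\big(\sup_{i>j}\varepsilon_{m_i}\big)I .$$

By (4.5), $\limsup z\cdot R_lz\le\liminf z\cdot R_jz$ for every $z$. As $0\le R_j\le I$, the matrices converge to some $R_\infty\ge0$.

For small $t$ choose $j$ with $d_{j+1}(x)\le2t<d_j(x)$. Then $j\to\infty$ as $t\downarrow0$. By (4.2) and (4.6), for $|h|\le2$ we have

$$\Delta_{x,t}f(h)\ge q_{\Gamma_j}(h)-C\eta_j,\qquad\Delta_{x,t}f(h)\le q_{\Gamma_j}(h)+C\varepsilon_{m_j}\quad\text{if }h\in\ker S_j .$$

Both $\Delta_{x,t}f$ and $q_{\Gamma_j}$ are at least $q_I$ and vanish at $0$. For $|z|\le1$, only vectors with $|h|\le2$ therefore matter in their conjugates and in (3.5). It follows that

$$\big|(\Delta_{x,t}f)^*(z)-q_{R_j}(z)\big|\le C\varepsilon_{m_j}\qquad(|z|\le1).$$

The identity $(\Delta_{x,t}f)^*(sz)=s^2(\Delta_{x,st}f)^*(z)$, valid for $s>0$, now shows that these conjugates converge pointwise on $R^n$ to $q_{R_\infty}$. By continuity of conjugation [12, Theorems 7.17 and 11.34], $\Delta_{x,t}f$ epi-converges to $q_{R_\infty}^*$. This function is a positive semidefinite quadratic form on the range of $R_\infty$ and is $+\infty$ elsewhere. Thus $f$ is twice differentiable at $x$ in the generalized sense. □

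Every null set lies in a null $G_\delta$ set, so the first question of the introduction has a negative answer.

COROLLARY 4.2. — *A set $E\subset R^n$ has Lebesgue measure zero if and only if some finite convex function is twice epi-differentiable at no point of $E$, relative to any subgradient.* □

The last consequence involves only ordinary derivatives. It describes the exceptional linear perturbations of a smooth convex minimization problem.

COROLLARY 4.3. — *Let $N\subset R^n$ be a null $G_{\delta\sigma}$ set. There is a convex function $g$ on $R^n$, whose gradient is nonexpansive and maps onto $R^n$, such that $\nabla g$ is differentiable at $y$ if and only if $\nabla g(y)\notin N$. Thus $g(y)-x\cdot y$ attains its minimum in $y$ for every $x$. The gradient is differentiable at all the minimizers when $x\notin N$, and at none of them when $x\in N$.*

*Proof.* — Take $g=f^*$, with $f$ as in Theorem 4.1. Since $f-q_I$ is convex, $\nabla g=(\partial f)^{-1}$ is everywhere defined and nonexpansive. It is onto because $f$ is finite. By [11, Proposition 3.1 and Theorem 4.3], this Lipschitz mapping is differentiable at $y$ exactly when $f$ is twice differentiable in the generalized sense at $\nabla g(y)$ relative to $y$. □

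For a differentiable convex function on $R^n$, failure depends only on $x$, so its exceptional set always satisfies (a) of Theorem 4.1. We have not determined which of these sets occur when $f$ is required to be differentiable everywhere and $n\ge2$.

## REFERENCES

[1] G. ALBERTI, M. CSÖRNYEI and D. PREISS, Differentiability of Lipschitz functions, structure of null sets, and other problems, *Proc. Int. Congress of Mathematicians (Hyderabad, 2010)*, t. **III**, p. 1379-1394.

[2] A. D. ALEXANDROV, The existence almost everywhere of the second differential of a convex function and some associated properties of convex surfaces, *Uchenye Zapiski Leningr. Gos. Univ. Ser. Mat.*, t. **37**, 1939, p. 3-35 (in Russian).

[3] T. BARTOSZYŃSKI, On covering of real line by null sets, *Pacific J. Math.*, t. **131**, 1988, p. 1-12.

[4] Y. BRENIER, Polar factorization and monotone rearrangement of vector-valued functions, *Comm. Pure Appl. Math.*, t. **44**, 1991, p. 375-417.

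[5] G. DE PHILIPPIS and F. RINDLER, On the structure of $\mathcal A$-free measures and applications, *Ann. of Math.*, t. **184**, 2016, p. 1017-1039.

[6] M. DORÉ and O. MALEVA, A compact universal differentiability set with Hausdorff dimension one, *Israel J. Math.*, t. **191**, 2012, p. 889-900.

[7] A. GÁSPÁR, *Solution of Laczkovich's Lipschitz mapping problem*, arXiv:2610.38834, 2026.

[8] A. S. KECHRIS, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

[9] D. PREISS, Differentiability of Lipschitz functions on Banach spaces, *J. Functional Anal.*, t. **91**, 1990, p. 312-345.

[10] D. PREISS and G. SPEIGHT, Differentiability of Lipschitz functions in Lebesgue null sets, *Invent. Math.*, t. **199**, 2015, p. 517-559.

[11] R. T. ROCKAFELLAR, Maximal monotone relations and the second derivatives of nonsmooth functions, *Ann. Inst. H. Poincaré, Analyse non linéaire*, t. **2**, 1985, p. 167-184.

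[12] R. T. ROCKAFELLAR and R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[13] J. L. RUBIO DE FRANCIA, Factorization theory and $A_p$ weights, *Amer. J. Math.*, t. **106**, 1984, p. 533-547.

[14] J. SAINT RAYMOND, Fonctions boréliennes sur un quotient, *Bull. Sci. Math.*, t. **100**, 1976, p. 141-147.

[15] Z. ZAHORSKI, Sur l'ensemble des points de non-dérivabilité d'une fonction continue, *Bull. Soc. Math. France*, t. **74**, 1946, p. 147-178.

[16] L. ZAJÍČEK, On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.*, t. **29**, 1979, p. 340-348.
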